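# Universal Graph Neural Networks That Are Orbit-Equivariant on All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbit-equivariance lets a graph neural network (GNN) treat similar nodes differently, provided that the multiset of outputs on each orbit does not depend on the node order. The architectures of Morris et al. (2024) either do not guarantee this property, or guarantee it only on graphs whose orbits are found by 1-WL and are not universal. We introduce a model that takes a vote among independent passes of a GNN with random node features. For every choice of weights and on every graph, it is orbit-equivariant up to error $\epsilon$ with probability $1-\delta$. It can also compute every orbit-equivariant function on graphs of bounded size. It needs near-linear post-processing and $(2/\pi^2+o(1))\,\epsilon^{-2}\ln(1/\delta)$ passes, whatever the size of the graph. We prove that this number, including the constant, is optimal among models built from independently randomized passes. A variant with a variable number of passes attains $\epsilon=0$.

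## 1 Introduction

Message-passing GNNs (Gilmer et al., 2017) are equivariant by construction: the property holds for all weights and all inputs, including inputs unlike any seen in training. The price is that similar nodes always receive the same output. This rules out tasks such as replacing one of three interchangeable atoms in a molecule.

Morris et al. (2024) proposed *orbit-equivariance* as the weaker property suited to such tasks, and their Theorem 2 classifies four architectures. GNNs with unique IDs (Loukas, 2020) or random node initialization (RNI; Abboud et al., 2021; Sato et al., 2021) are highly expressive, but need not be orbit-equivariant. Orbit-Indiv-GNNs and $m$-Orbit-Transform-GNNs are orbit-equivariant when 1-WL finds the orbits, but can fail on the disjoint union of a triangle and a square. Nor are they universal where the guarantee applies, since they give the same output on a hexagon and on two triangles. Whether RNI-GNNs can approximate every orbit-equivariant function was left open.

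Other approaches do not supply the missing combination of a guarantee, universality and low overhead. Averaging over random passes or permutations (Murphy et al., 2019; Kim et al., 2023; Gonon et al., 2026; Tahmasebi & Weber, 2026) approaches an equivariant function, so it undoes symmetry breaking. Lawrence et al. (2025) represent equivariant distributions, and Liu (2026) represents set-valued equivariant maps, but two samples from such a model can have different multisets on an orbit. Exact canonicalization (Kaba et al., 2023; Lawrence et al., 2025) gives both the guarantee and universality. However, it is at least as hard as graph isomorphism (GI), as is computing the orbits. Despite recent progress (Babai, 2016; Hajiaghayi & JafariRaviz, 2026; arXiv:2612.39483), no polynomial-time algorithm for GI is known.

We show that a model can enforce orbit-equivariance without computing the orbits. In each pass, an RNI-GNN proposes labels and a few permutations. The permutations are checked against the graph, and those that are automorphisms determine which differences between labellings may be ignored. The passes then vote, and the winning labelling is scaled by a continuous function of its share of the vote.

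We prove that this model is orbit-equivariant on all graphs, up to a chosen error and failure probability, that it is universal, and that its number of passes is asymptotically optimal (Theorem 1). To our knowledge, it is the first model with the first two properties and polynomial overhead. We then remove the error using a variable number of passes (Theorem 2) and extend the construction to relaxed equivariance (Proposition 2). We also answer the question about RNI-GNNs (Proposition 1), and identify barriers to smaller or deterministic models (Theorem 3). Appendix A contains the proofs.

Several ingredients come from earlier work. Justifying a choice by exhibiting automorphisms is the idea of witnessed symmetric choice in logic (Gire & Hoang, 1998; Lichter & Schweitzer, 2022). Asking a randomized algorithm for a canonical answer is pseudodeterminism (Gat & Goldwasser, 2011). Thresholding estimated frequencies, and lower bounds obtained by varying the bias of a coin, appear in work on replicability (Impagliazzo et al., 2022). Our scaling uses the classical arcsine transformation (see Anscombe, 1948).

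## 2 Background

**Graphs** We follow the notation of Morris et al. (2024). A graph $G$ has nodes $V(G)=\{1,\dots,|G|\}$, directed edges $E(G)$, and real vectors as node labels. A permutation $\sigma$ renames the nodes to give $\sigma\cdot G$, and acts on a labelling $y$ by $(\sigma\cdot y)_{\sigma(v)}=y_v$. The automorphism group is $\mathrm{Aut}(G)$, and $R(G)$ is its set of orbits on $V(G)$. We write $\mathcal G_n$ for the set of graphs with at most $n$ nodes and labels from a fixed finite set. Every domain $D$ of graphs is assumed closed under permutation.

**Orbit-Equivariance** A node-labelling function $f$ on $D$ is *orbit-equivariant* if
$$\{\!\{f(\sigma\cdot G)_{\sigma(v)}\mid v\in r\}\!\}=\{\!\{f(G)_v\mid v\in r\}\!\}$$
for all $G\in D$, all $\sigma$ and all $r\in R(G)$. It is *relaxed equivariant* (Kaba & Ravanbakhsh, 2023) if for all $G$ and $\sigma$ there is $\alpha\in\mathrm{Aut}(G)$ with $f(\sigma\cdot G)=\sigma\alpha\cdot f(G)$. The second property implies the first.

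**Graph Neural Networks** A layer updates each node by applying a ReLU MLP to three inputs: its own state, the coordinatewise maximum over its in-neighbors (zero if there are none), and the coordinatewise maximum over all nodes. An *RNI-GNN* $g$ first appends to each node finitely many independent uniform values from $[0,1]$. Writing $\xi$ for this noise, we have
$$g(\sigma\cdot G,\sigma\cdot\xi)=\sigma\cdot g(G,\xi).\tag{1}$$
A *pass* is one evaluation with fresh noise. The *size* of $g$ is its number of neurons.

## 3 Orbit-Equivariance of Randomized Models

By (1), the output distribution of an RNI-GNN is invariant under $\mathrm{Aut}(G)$. It therefore cannot favor a prescribed node of an orbit. We compare labellings up to rearrangement within orbits, as Morris et al. (2024) do when measuring accuracy. Let
$$\mathrm{dist}_G(y,z)=\min_{\omega}\ \max_{v\in V(G)}\ \|y_{\omega(v)}-z_v\|_\infty,$$
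where $\omega$ ranges over the permutations that map every orbit of $G$ onto itself. This is a pseudometric, and $\mathrm{dist}_{\sigma\cdot G}(\sigma\cdot y,\sigma\cdot z)=\mathrm{dist}_G(y,z)$. A function $f$ is orbit-equivariant exactly when
$$\mathrm{dist}_G\big(\sigma^{-1}\cdot f(\sigma\cdot G),\,f(G)\big)=0\quad\text{for all }G,\sigma.\tag{2}$$

**Definition 1.** *A randomized model $F$ **$(\epsilon,\delta)$-computes** $f$ on $D$ if $\Pr[\mathrm{dist}_G(F(G),f(G))\le\epsilon]\ge1-\delta$ for every $G\in D$. It is **$(\epsilon,\delta)$-orbit-equivariant** on $D$ if it $(\epsilon,\delta)$-computes some orbit-equivariant function on $D$.*

For deterministic $F$ and $\epsilon=\delta=0$, this is ordinary orbit-equivariance. In general, runs on $G$ and $\sigma\cdot G$ agree to within $2\epsilon$ on all orbits at once, with probability at least $1-2\delta$.

**Proposition 1.** *Let $0<\delta<1/2$ and $D\subseteq\mathcal G_n$. A node-labelling function on $D$ is $(0,\delta)$-computed by some RNI-GNN if and only if it is orbit-equivariant.*

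This answers the question raised in the proof of Lemma 2 of Morris et al. (2024). It uses the standard simulation of identifiers by noise (Abboud et al., 2021; Grohe, 2023), and is a concrete counterpart of the noise-injection result of Lawrence et al. (2025). It concerns well-chosen weights only. The remaining problem is to constrain all other weights without losing these functions.

## 4 A Universal Orbit-Equivariant GNN Architecture

Fix a finite set $\Lambda\subset[0,1]^o$ of output labels, such as one-hot vectors or a fine grid. Rounding each output to a grid preserves orbit-equivariance, so grids allow any bounded target to be approximated. For $0<\epsilon\le1/100$, define
$$\gamma(p)=\min\left\{1,\ \max\left\{0,\ \frac{\arcsin\sqrt p-\pi/4-\sqrt\epsilon}{\pi/4-2\sqrt\epsilon}\right\}\right\}.$$
This function is zero for $p\le1/2$ and equals one near $p=1$.

**Orbit-Vote-GNN** The model has a number of passes $M$ and an RNI-GNN $g$, its *backbone*. At each node, $g$ outputs a vector in $\mathbb R^o$ and $k+1$ real scores, numbered $0,\dots,k$. Each pass on $G$ is processed as follows.

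1. Round the vector at each node to the nearest point of $\Lambda$ in Euclidean distance, with a fixed rule for ties. Call the resulting labelling $y$.
2. For each $j$ such that the $j$-th scores are pairwise distinct, let $\rho_j$ map each node to the rank of its $j$-th score. For $j\ge1$, keep $\rho_j^{-1}\rho_0$ if it is defined and is an automorphism of $G$.
3. Partition $V(G)$ into *cells*: the connected components obtained by joining every node to its images under the kept permutations.
4. Cast a *ballot* consisting of this partition and, for each cell $C$, the multiset $\{\!\{y_v\mid v\in C\}\!\}$.

Let $\hat p$ be the largest fraction of passes that cast the same ballot. Let $y$ be the labelling of the first pass whose ballot attains this fraction. The output is, coordinatewise,
$$F(G)=\tfrac12+\gamma(\hat p)\,\big(y-\tfrac12\big).$$
Apart from evaluating the backbone, this takes $O\big(M(k+1)(|G|+|E(G)|)\log(2M|G|)\big)$ operations. We write $p(G)$ for the largest probability of any one ballot in a single pass.

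For example, take the path with center 1 and leaves 2 and 3, and a backbone that marks one random leaf. If it proposes no automorphism, there are two ballots of probability $1/2$, and the output is constant with high probability. If it proposes the swap of the leaves, every pass reports $\{\!\{0,1\}\!\}$ on the cell $\{2,3\}$, and the output marks one leaf. No proposal can make a pass that marks a leaf agree with one that marks the center.

We compare this model with all other ways of combining passes.

**Definition 2.** *An **$M$-pass scheme** is a randomized procedure without trainable parameters that, on input $G$, requests at most $M$ passes of a backbone RNI-GNN, sees their outputs, and returns a labelling of $G$. Each pass may be on an adaptively chosen graph with node set $V(G)$ and labels in a fixed bounded set. The scheme fixes the input and output dimensions of the backbone. Its own computation is unrestricted.*

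Averaging and voting are both such schemes. A scheme may even compute the orbits and supply them to the backbone.

**Theorem 1.** *Let $0<\epsilon\le1/100$ and $0<\delta<1/2$, and put*
$$M_0=\left\lceil\frac{\ln(3/\delta)}{8\epsilon^2(\pi/4-2\sqrt\epsilon)^2(1-2\sqrt\epsilon)}\right\rceil=\Big(\frac2{\pi^2}+O(\sqrt\epsilon)\Big)\frac{\ln(3/\delta)}{\epsilon^2}.$$

1. *Every Orbit-Vote-GNN with $M\ge M_0$ passes is $(\epsilon,\delta)$-orbit-equivariant on the set of all labelled graphs, of all sizes.*
2. *Let $f$ be orbit-equivariant on $D\subseteq\mathcal G_n$, with labels in $\Lambda$. For every $M$, some Orbit-Vote-GNN with three layers, one noise channel and $k=\lceil3\log_2(2n)\rceil$ $(0,\delta)$-computes $f$. If $f(G)$ and a generating set of $\mathrm{Aut}(G)$ are computed on $D$ by Boolean circuits of size $S$, then a backbone of size $\mathrm{poly}(n,S,M,1/\delta)$ suffices.*
3. *Fix any graph $G$. Suppose an $M$-pass scheme is $(\epsilon,\delta)$-orbit-equivariant on the isomorphism class of $G$ for every backbone. Suppose also that, for suitable backbones, it $(\epsilon,\delta)$-computes there a constant function with first coordinate $0$ and one with first coordinate $1$. Then*
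$$M\ge\Big(\frac2{\pi^2}-o(1)\Big)\frac{\ln(1/\delta)}{\epsilon^2},$$
*where the $o(1)$ term depends only on $\epsilon,\delta$ and vanishes as $\max(\epsilon,\delta)\to0$.*

Parts 1 and 2 remove the 1-WL restriction from Theorem 2 of Morris et al. (2024) and add universality, with no bound on `max-orbit`. On graphs of bounded degree, such as molecules, generators of $\mathrm{Aut}(G)$ can be found in polynomial time (Luks, 1982). Every polynomial-time orbit-equivariant function on these graphs therefore has a polynomial-size model, and that model still satisfies part 1 on all other graphs. Ordinary GNNs with rounded outputs are the special case with $k=0$ and the noise ignored.

By part 3, when $\delta$ is small, no universal scheme attains $\epsilon=0$ with a bounded number of passes. A variable number does suffice, which is useful for categorical outputs.

**Sequential Orbit-Vote-GNN** Fix a threshold $\tau\in(1/2,1)$ and a default label $\lambda_0\in\Lambda$. In round $j=1,2,\dots$, run $\lceil2\cdot4^j\ln(4j^2/\delta)\rceil$ new passes and compute $\hat p$ and $y$ from them. Stop as soon as $|\hat p-\tau|>2^{-j}$. Return $y$ if $\hat p>\tau$, and the constant labelling $\lambda_0$ otherwise.

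**Theorem 2.** *Let $0<\delta<1/2$ and $\Delta=|p(G)-\tau|$. For every backbone $g$ there is an orbit-equivariant function $f_{g,\tau}$ on all labelled graphs such that the following hold.*

1. *If $\Delta>0$, then with probability at least $1-\delta$ the sequential model stops after $O\big(\Delta^{-2}\ln(\ln(4/\Delta)/\delta)\big)$ passes and returns a labelling at distance $0$ from $f_{g,\tau}(G)$.*
2. *If $\tau$ is irrational and the weights, $\Lambda$ and the node labels are rational, then $\Delta>0$.*
3. *For every $f$ as in Theorem 1(2), some backbone has $\mathrm{dist}_G(f_{g,\tau}(G),f(G))=0$ and $\Delta\ge(1-\tau)/2$ for all $G\in D$.*

If $\tau$ is drawn once, uniformly from $[2/3,5/6]$, then $\Pr[\Delta<\eta]\le12\eta$ for any fixed $g$ and $G$. The typical number of passes is thus again independent of the graph.

Some tasks need more than the multiset on each orbit. For instance, it matters whether two substituted atoms of a ring are adjacent. Relaxed equivariance captures this, and a different ballot enforces it. Use a single score, let $\rho$ be its ranking with ties broken uniformly at random, and cast the ballot $(\rho\cdot G,\rho\cdot y)$.

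**Proposition 2.** *With this ballot, Theorem 1(1) and the existence claim of Theorem 1(2) hold for relaxed equivariant functions, with the minimum in $\mathrm{dist}_G$ restricted to $\omega\in\mathrm{Aut}(G)$.*

## 5 Complexity Barriers

The size bound in Theorem 1 includes the cost of finding automorphisms, and the model is randomized. We now ask whether either feature can be avoided.

Let $f_{\mathrm{split}}$ label the lowest-numbered node of every orbit with 1 and all other nodes with 0. This function is orbit-equivariant with `max-orbit` 2, and it separates the two nodes of each orbit of size two. A random balanced split of $n$ nodes, which ignores the graph, separates any given pair with probability at least $\frac12+\frac1{2n}$. Improving this advantage by a polynomial factor is already as hard as GI.

**Theorem 3.** *Consider graphs with node labels in $\{0,1\}$.*

1. *If $\mathrm{GI}\in\mathsf{P/poly}$, then Orbit-Vote-GNNs of size $\mathrm{poly}(n,M,1/\delta)$ $(0,\delta)$-compute $f_{\mathrm{split}}$ on $\mathcal G_n$. Conversely, fix $0<c<1$. Suppose that, for all large $n$, polynomial-size randomized circuits assign bits to the nodes of every $n$-node graph so that each orbit of size two is separated with probability at least $\frac12+n^{-c}$. Then $\mathrm{GI}\in\mathsf{P/poly}$.*
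2. *Let $\epsilon<1/4$, and let $A$ be a deterministic polynomial-time algorithm with oracle access to a node-labelling function $h$. Suppose that $A^h$ is $(\epsilon,0)$-orbit-equivariant for every $h$, and that the indicator function of each isomorphism class in each $\mathcal G_n$ is $(\epsilon,0)$-computed on $\mathcal G_n$ by some $A^h$. Then $\mathrm{GI}\in\mathsf{coNP}$.*

Neither inclusion is known. The converse in part 1 covers any architecture that can be evaluated by polynomial-size randomized circuits. Part 2 covers deterministic black-box constructions over an unconstrained backbone, such as a Unique-ID-GNN.

## 6 Conclusion

A single architecture can be universal for orbit-equivariant functions and carry an orbit-equivariance guarantee for all weights and all graphs. It suffices to check proposed automorphisms and vote. The number of passes depends only on the accuracy and confidence required, and we have determined its leading constant.

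**Limitations** The guarantees are probabilistic, and with a fixed number of passes they are approximate. Universality is for bounded graph size and finitely many input labels, and arbitrary targets may need very large backbones; Nerem et al. (2026) give obstacles to universality across sizes. When the passes do not reach a majority, the output is uninformative. The vote is not differentiable, and we do not study training or report experiments. The lower bound concerns the schemes of Definition 2, so it does not apply to a noise-free network evaluated on a canonical form.

## References

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

F. J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 35, 1948.

L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016.

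L. Babai, G. Cooperman, L. Finkelstein, E. Luks, and Á. Seress. Fast Monte Carlo algorithms for permutation groups. *JCSS*, 50, 1995.

*Deterministic graph isomorphism in $n^{o(\log n)}$ time.* arXiv:2612.39483, 2026.

E. Gat and S. Goldwasser. Probabilistic search algorithms with unique answers and their cryptographic applications. *ECCC*, 2011.

J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, and G. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.

F. Gire and H. K. Hoang. An extension of fixpoint logic with a symmetry-based choice construct. *Information and Computation*, 144, 1998.

O. Goldreich, S. Micali, and A. Wigderson. Proofs that yield nothing but their validity, or all languages in NP have zero-knowledge proof systems. *JACM*, 38, 1991.

L. Gonon, T. Meyer-Brandis, and N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

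M. Grohe. The descriptive complexity of graph neural networks. *LICS*, 2023.

M. Hajiaghayi and M. JafariRaviz. Deterministic $n^{O(\log n)}$ graph isomorphism algorithm via inherited decompositions. arXiv:2611.01399, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.

S.-O. Kaba and S. Ravanbakhsh. Symmetry breaking and equivariant neural networks. arXiv:2312.09016, 2023.

J. Kim, T. D. Nguyen, A. Suleymanzade, H. An, and S. Hong. Learning probabilistic symmetrization for architecture agnostic equivariance. *NeurIPS*, 2023.

H. Lawrence, V. Portilheiro, Y. Zhang, and S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. *ICLR*, 2025.

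M. Lichter and P. Schweitzer. Choiceless polynomial time with witnessed symmetric choice. *LICS*, 2022.

J. Liu. Multi-attractor GNNs: Set-valued expressivity beyond unique equilibria. arXiv:2609.35274, 2026.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

E. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *JCSS*, 25, 1982.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

R. Mathon. A note on the graph isomorphism counting problem. *Information Processing Letters*, 8, 1979.

M. Morris, B. Cuenca Grau, and I. Horrocks. Orbit-equivariant graph neural networks. *ICLR*, 2024.

R. Murphy, B. Srinivasan, V. Rao, and B. Ribeiro. Relational pooling for graph representations. *ICML*, 2019.

R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

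R. Sato, M. Yamada, and H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

B. Tahmasebi and M. Weber. Test-time symmetrization: Scaling laws for model-agnostic learning under structure. arXiv:2611.24032, 2026.

## A Proofs

### A.1 Proposition 1

A circuit for a node-labelling function on $D\subseteq\mathcal G_n$ reads the number of nodes, the padded adjacency matrix and the one-hot node labels. It returns a one-hot code for each output coordinate at each node. Since $D$ is finite, every node-labelling function on $D$ has such a circuit.

**Lemma 1.** *Let $h$ be a node-labelling function on $D\subseteq\mathcal G_n$ with a circuit of size $S$, and let $0<\eta<1$. There is a three-layer RNI-GNN $g$ with one noise channel and size $\mathrm{poly}(n,S,1/\eta)$ such that, for every $G\in D$, with probability at least $1-\eta$,*
$$g(G,\xi)=\rho^{-1}\cdot h(\rho\cdot G),$$
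*where $\rho(v)$ is the rank of $\xi_v$.*

*Proof.* Divide $[0,1]$ into $N=\lceil n^2/\eta\rceil$ equal intervals and put $\zeta=\eta/(2nN)$. The probability that two noise values share an interval is at most $\eta/2$. So is the probability that some value lies in the initial segment of length $\zeta$ of its interval. Assume that neither happens, and let
$$u_i(x)=\zeta^{-1}\big(\mathrm{ReLU}(x-i/N)-\mathrm{ReLU}(x-i/N-\zeta)\big).$$
Then $e_v=(u_{i-1}(\xi_v)-u_i(\xi_v))_{i=1}^N$ is the one-hot code of the interval containing $\xi_v$.

The first layer computes $e_v$ and the one-hot code $\ell_v$ of the input label. The second obtains $a_v$, the maximum of $e_w$ over the in-neighbors $w$ of $v$, and stores $e_v$ and $T_v=e_v\otimes(1,\ell_v,a_v)$. Products of bits are computed by $\mathrm{ReLU}(x+x'-1)$.

The third layer obtains $T=\max_vT_v$ from the readout. For each occupied interval, this table lists the label of its node and the intervals of that node's in-neighbors. A circuit of size $\mathrm{poly}(N)$ therefore computes $\rho(v)$ and $\rho\cdot G$ from $(e_v,T)$. Apply the circuit for $h$, select the output at position $\rho(v)$, and decode the one-hot codes linearly. ReLU MLPs simulate Boolean circuits exactly with polynomial overhead, so all of this fits in the third update function. □

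*Proof of Proposition 1.* If $f$ is orbit-equivariant, apply Lemma 1 with $h=f$ and $\eta=\delta$, and use (2).

Conversely, suppose $g$ $(0,\delta)$-computes $f$. The noise $\sigma\cdot\xi$ has the same law as $\xi$, and $2\delta<1$. By (1), some value $y=g(G,\xi)$ therefore satisfies both $\mathrm{dist}_G(y,f(G))=0$ and $\mathrm{dist}_{\sigma\cdot G}(\sigma\cdot y,f(\sigma\cdot G))=0$. The triangle inequality gives (2). □

### A.2 Theorem 1

The three parts are Lemmas 3, 4 and 5. We begin with an estimate used in both the upper and the lower bound. Throughout, $\kappa=\sqrt\epsilon\le1/10$ and $\theta(p)=\arcsin\sqrt p$. Write $\mathrm{KL}(q\|p)$ for the Kullback–Leibler divergence between Bernoulli laws, and put $K(\alpha,\beta)=\mathrm{KL}(\sin^2\alpha\,\|\sin^2\beta)$.

**Lemma 2.** *If $\alpha,\beta\in[\kappa,\pi/2-\kappa]$ and $a=|\alpha-\beta|\le\kappa$, then*
$$2a^2(1-a/\kappa)\le K(\alpha,\beta)\le2a^2(1+a/\kappa).$$

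*Proof.* Differentiating in $p$ shows that $\mathrm{KL}(q\|p)=\int_p^q\frac{q-s}{s(1-s)}\,ds$. Substituting $s=\sin^2\phi$ gives
$$K(\alpha,\beta)=4\int_\beta^\alpha(\alpha-\phi)\cdot\frac{\sin(\alpha-\phi)}{\alpha-\phi}\cdot\frac{\sin(\alpha+\phi)}{\sin2\phi}\,d\phi.$$
The first fraction lies in $[1-a^2/6,1]$. The second is within $a/(1.9\kappa)$ of 1, because $|\sin(\alpha+\phi)-\sin2\phi|\le a$ and $\sin2\phi\ge\sin2\kappa\ge1.9\kappa$. Their product is thus within $a/\kappa$ of 1. Finally, $\alpha-\phi$ has constant sign and $4\int_\beta^\alpha(\alpha-\phi)\,d\phi=2a^2$. □

We use Hoeffding's (1963) inequality: if $X\sim\mathrm{Bin}(M,p)$ and $q\ge p$, then
$$\Pr[X/M\ge q]\le e^{-M\,\mathrm{KL}(q\|p)}\le e^{-2M(q-p)^2}.$$
The same bounds hold for $\Pr[X/M\le q]$ when $q\le p$.

**Lemma 3.** *Every Orbit-Vote-GNN with $M\ge M_0$ is $(\epsilon,\delta)$-orbit-equivariant on all labelled graphs.*

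*Proof.* We construct an orbit-equivariant function and show that the output concentrates around it.

**The limiting function.** There are finitely many possible ballots on each graph, and they have two properties.

(a) *Labellings that come with the same ballot are at distance $0$.* Only automorphisms are kept, so every orbit is a union of cells. The multisets on the cells therefore determine those on the orbits.

(b) *Passes on $G$ and $\sigma\cdot G$ can be coupled so that their labellings are $y$ and $\sigma\cdot y$, and their ballots correspond under a fixed bijection.* Use noise $\xi$ and $\sigma\cdot\xi$. By (1), each ranking $\rho_j$ becomes $\rho_j\sigma^{-1}$. Each proposed permutation is thus conjugated by $\sigma$, and it is kept in one pass exactly when it is kept in the other. The bijection renames the nodes of each cell by $\sigma$.

If $p(G)>1/2$, a unique ballot has probability $p(G)$. Call it the *majority ballot*, and fix a labelling $y^*(G)$ that occurs with it with positive probability. Define
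$$f_g(G)=\tfrac12+\gamma(p(G))\big(y^*(G)-\tfrac12\big).$$
If $p(G)\le1/2$, let $f_g(G)$ be the constant labelling $\frac12$.

By (b), $p(\sigma\cdot G)=p(G)$. When this value exceeds $1/2$, the labelling $\sigma^{-1}\cdot y^*(\sigma\cdot G)$ occurs with the majority ballot of $G$. By (a), it is at distance 0 from $y^*(G)$. Hence $f_g$ satisfies (2).

**Concentration.** Fix $G$ and write $p=p(G)$. Put
$$w=\pi/4-2\kappa,\qquad a=2\epsilon w,\qquad c=2a^2(1-2\kappa).$$
Then $a/\kappa\le2\kappa$, and the choice of $M_0$ gives $3e^{-cM}\le\delta$. The function $\gamma$ vanishes up to $q_0=\sin^2(\pi/4+\kappa)$, and $q_0-\frac12=\frac12\sin2\kappa\ge a$. By Hoeffding's inequality, any fixed set of ballots with total probability at most $1/2$ has frequency above $q_0$ with probability at most $e^{-cM}$.

*Case 1: $p\le1/2$.* Start with each ballot in its own group, and repeatedly merge two groups whose combined probability is at most $1/2$. At the end, any two groups have combined probability above $1/2$, so there are at most three groups. Each has probability at most $1/2$. With probability at least $1-3e^{-cM}$ we therefore have $\hat p\le q_0$, and then $F(G)=f_g(G)$.

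*Case 2: $p>1/2$.* Let $X\sim\mathrm{Bin}(M,p)$ count the majority ballot. Except with probability $e^{-cM}$, the other ballots have total frequency at most $q_0$. On that event,
$$F(G)=\tfrac12+\gamma(X/M)\big(y-\tfrac12\big)\quad\text{for some }y\text{ with }\mathrm{dist}_G(y,y^*(G))=0.\tag{3}$$
If the majority ballot is selected, (3) follows from (a). Otherwise $X/M\le\hat p\le q_0$, so both sides are constant and we may take $y=y^*(G)$. Since labels lie in $[0,1]^o$, equation (3) gives
$$\mathrm{dist}_G(F(G),f_g(G))\le\tfrac12|\gamma(X/M)-\gamma(p)|.$$

Let $I=[\pi/4+\kappa,\pi/2-\kappa]$, an interval of length $w$, and let $\beta$ be its point nearest to $\theta(p)$. If $\gamma(X/M)>\gamma(p)+2\epsilon$, then $\beta+a\in I$ and $\theta(X/M)\ge\beta+a$. In particular, $\beta$ is not the right endpoint of $I$, so $p\le\sin^2\beta$. Binomial upper tails increase with $p$. By Hoeffding's inequality and Lemma 2, this event thus has probability at most $e^{-MK(\beta+a,\beta)}\le e^{-cM}$.

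Symmetrically, $\gamma(X/M)<\gamma(p)-2\epsilon$ requires $\beta-a\in I$, $\theta(X/M)\le\beta-a$ and $p\ge\sin^2\beta$. It also has probability at most $e^{-cM}$. Outside these three exceptional events, the distance is at most $\epsilon$. □

**Lemma 4.** *Orbit-Vote-GNNs $(0,\delta)$-compute every orbit-equivariant function on $D\subseteq\mathcal G_n$ with labels in $\Lambda$, within the bounds of Theorem 1(2).*

*Proof.* We first find a short list of automorphisms, and then build the backbone.

**Few automorphisms determine the orbits.** We use random subproducts, following Babai et al. (1995). Let $s_1,\dots,s_m$ generate $\mathrm{Aut}(H)$, and form $s_1^{b_1}\cdots s_m^{b_m}$ with independent uniform bits $b_i$. This element lies outside any given proper subgroup with probability at least $1/2$. Indeed, let $s_i$ be the last generator outside the subgroup. Once the other bits are fixed, at most one value of $b_i$ puts the product inside it.

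Given some automorphisms, let $x$ be the number of cells they determine minus $|R(H)|$. At least $x$ cells are proper subsets of orbits, and the setwise stabilizer of each such cell is a proper subgroup. A new random subproduct therefore merges each such cell with another with probability at least $1/2$. If $u$ cells take part in merges, their number falls by at least $u/2$. Hence the new value of $x$ has expectation at most $3x/4$.

After $k$ steps, the expectation is at most $n(3/4)^k\le1/2$. So with probability at least $1/2$ we obtain automorphisms $\alpha_1,\dots,\alpha_k$ whose cells are exactly the orbits.

Success can be checked in polynomial time from the generators. By a union bound, some fixed list of $\lceil\log_2|D|\rceil+1=O(n^2)$ choices of the random bits contains a successful choice for every $H\in D$. A circuit of size $S$ for generators thus yields one of size $\mathrm{poly}(n,S)$ for $\alpha_1,\dots,\alpha_k$.

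**The backbone.** Apply Lemma 1 with $\eta=\delta/M$ to
$$h(H)_u=\big(f(H)_u,\ u,\ \alpha_1^{-1}(u),\dots,\alpha_k^{-1}(u)\big),$$
where the $\alpha_j$ are those chosen for $H$. In a successful pass on $G$, with $H=\rho\cdot G$, the labelling is $\rho^{-1}\cdot f(H)$. The rankings are $\rho_0=\rho$ and $\rho_j=\alpha_j^{-1}\rho$. The proposals $\rho^{-1}\alpha_j\rho$ are therefore automorphisms of $G$, and their cells are the orbits of $G$.

By (2), the ballot consists of $R(G)$ and the multisets of $f(G)$ on the orbits, whatever $\rho$ is. With probability at least $1-\delta$, all $M$ passes succeed. Then $\gamma(\hat p)=\gamma(1)=1$, and the output is at distance 0 from $f(G)$. □

**Lemma 5.** *Under the hypotheses of Theorem 1(3), $M\ge(2/\pi^2-o(1))\,\epsilon^{-2}\ln(1/\delta)$.*

*Proof.* We interpolate between two backbones, find two nearby mixtures that the scheme distinguishes, and bound the passes needed to do so. We may assume that $\epsilon$ and $\delta$ are small.

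Let $n=|G|$, and let $g_0,g_1$ be backbones for the two constant functions. Let $T(y)$ be the mean over the nodes of the first coordinate of $y$. Then $|T(y)-T(z)|\le\mathrm{dist}_G(y,z)$.

**Interpolation.** For $\beta\in[0,\pi/2]$, draw $M$ independent bits, each equal to 1 with probability $t=\sin^2\beta$. Run the scheme on $G$, answering its $i$-th request with $g_0$ or $g_1$ according to the $i$-th bit. Write $P_\beta$ for the law of this experiment and $T$ for the statistic of its output. The output is a fixed function of the bits and of independent randomness whose law does not depend on $\beta$.

A single RNI-GNN reproduces this experiment except with probability $\delta$. It runs $g_0$ and $g_1$ in parallel, padded to equal depth, and obtains outputs $z_0,z_1$. Their coordinates are bounded in absolute value by some $B$, since the node set is fixed and the labels and noise are bounded.

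The network also reads out the maximum $m$ of one additional noise channel, so that $\Pr[m\le t^{1/n}]=t$. It computes a piecewise linear function $\chi$ that equals 1 for $m\le t^{1/n}$ and 0 for $m\ge t^{1/n}+\delta/(Mn)$. Its output is
$$\mathrm{ReLU}(z_0+B-2B\chi)+\mathrm{ReLU}\big(z_1+B-2B(1-\chi)\big)-B,$$
which equals $z_\chi$ when $\chi\in\{0,1\}$. The density of $m$ is at most $n$, so the probability that any pass has an intermediate $\chi$ is at most $\delta$.

The scheme is $(\epsilon,\delta)$-orbit-equivariant with this backbone. Hence there is a number $\mu(\beta)$ with
$$P_\beta\big[|T-\mu(\beta)|\le\epsilon\big]\ge1-2\delta.$$
We may take $\mu(0)=0$ and $\mu(\pi/2)=1$.

**Two nearby mixtures.** Put $b=(\pi+4\kappa)\epsilon/(1-8\epsilon)$. Then $b=(1+o(1))\pi\epsilon$ and $b/\kappa\to0$. Divide $[\kappa,\pi/2-\kappa]$ into steps of length at most $b$. Divide the two remaining end intervals of $[0,\pi/2]$ into steps of length at most $b/2$. This can be done with at most
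$$\frac{\pi/2+2\kappa}{b}+3=\frac1{2\epsilon}-1$$
steps. So some step $[\alpha,\beta]$ has $|\mu(\alpha)-\mu(\beta)|>2\epsilon$. The event $E=\{|T-\mu(\alpha)|\le\epsilon\}$ then satisfies
$$P_\alpha[E^c]\le2\delta,\qquad P_\beta[E]\le2\delta.$$

**The cost of distinguishing them.** Put $x=Mb^2$. We claim that
$$\ln\frac1{8\delta}\le\Big(\frac12+o(1)\Big)x+3\sqrt x.\tag{4}$$

*Case 1: the step lies in an end interval.* The Hellinger affinity of the two laws of one bit is $\sin\alpha\sin\beta+\cos\alpha\cos\beta=\cos(\beta-\alpha)$. Applying Cauchy–Schwarz on $E$ and on $E^c$ gives
$$\cos^M(b/2)\le\int\sqrt{dP_\alpha\,dP_\beta}\le2\sqrt{2\delta}.$$
Thus $\ln\frac1{8\delta}\le-2M\ln\cos(b/2)=(\frac14+o(1))x$, which implies (4).

*Case 2: the step lies in $[\kappa,\pi/2-\kappa]$.* Let $\psi$ be its midpoint. One of $E$ and $E^c$ has $P_\psi$-probability at least $1/2$. Call it $E'$, and choose $\phi\in\{\alpha,\beta\}$ with $P_\phi[E']\le2\delta$.

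Under $P_\psi$, the log-likelihood ratio $L=\ln(dP_\psi/dP_\phi)$ is a sum of $M$ independent terms. By Lemma 2, each has mean $K(\psi,\phi)\le\frac12b^2(1+b/\kappa)$. The log-odds of $\sin^2u$ has derivative $4/\sin2u$, so each term has variance
$$\frac{\sin^22\psi}{4}\Big(\int_\phi^\psi\frac{4\,du}{\sin2u}\Big)^2\le b^2(1+b/\kappa)^2\le2b^2.$$
Put $s=\frac12(1+b/\kappa)x+3\sqrt x$. Chebyshev's inequality gives $P_\psi[L>s]\le1/4$. Therefore
$$2\delta\ge P_\phi[E']\ge e^{-s}P_\psi\big[E'\cap\{L\le s\}\big]\ge e^{-s}/4,$$
which is (4).

As $\delta\to0$, inequality (4) forces $x\to\infty$, and hence $x\ge(2-o(1))\ln(1/\delta)$. Dividing by $b^2$ completes the proof. □

### A.3 Theorem 2

*Proof.* Let $f_{g,\tau}(G)=y^*(G)$ if $p(G)>\tau$, and let it be the constant labelling $\lambda_0$ otherwise. It is orbit-equivariant by the argument given for $f_g$ in Lemma 3.

**Correctness and number of passes.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $M$ independent samples deviates somewhere by more than $s$ from the true one with probability at most $2e^{-2Ms^2}$. Order the ballots arbitrarily and take $s=2^{-j-1}$. Then in round $j$ every ballot has frequency within $2^{-j}$ of its probability, except with probability $\delta/(2j^2)$. These failure probabilities sum to less than $\delta$. Assume that no round fails.

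If the model stops with $\hat p>\tau+2^{-j}$, the selected ballot has probability above $\tau$. It is therefore the majority ballot, and the output is correct by property (a). If the model stops with $\hat p<\tau-2^{-j}$, then $p(G)<\tau$ and the default output is correct.

Since $|\hat p-p(G)|\le2^{-j}$, the model stops no later than the first round $J$ with $2^{1-J}<\Delta$. The total number of passes is $O(4^J\ln(4J^2/\delta))$, which gives the stated bound.

**Rational parameters.** The backbone is a piecewise affine function of the noise, with rational coefficients and finitely many rational polyhedral pieces. Rounding and ranking are decided by rational linear inequalities. The noise values giving any one ballot thus form a finite Boolean combination of rational half-spaces within the unit cube. Such a set has rational volume, so $p(G)\ne\tau$.

**Universality.** Use the backbone of Lemma 4 with $\eta=(1-\tau)/2$. The ballot describing $f(G)$ then has probability at least $(1+\tau)/2$. □

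### A.4 Proposition 2

*Proof.* With the minimum restricted to automorphisms, condition (2) is exactly relaxed equivariance. The proof of Lemma 3 uses only the finiteness of the set of ballots and properties (a) and (b), so it suffices to check these. Finiteness is clear.

For (a), suppose $(\rho\cdot G,\rho\cdot y)=(\rho'\cdot G,\rho'\cdot y')$. Then $\rho^{-1}\rho'$ is an automorphism of $G$ taking $y'$ to $y$. For (b), transport both the noise and the tie-breaking by $\sigma$. The ranking becomes $\rho\sigma^{-1}$, and the ballot is unchanged.

For universality, let $f$ be relaxed equivariant. The pairs $(H,f(H))$ with $H\cong G$ are then all isomorphic. For each $H$, choose a permutation $\nu_H$ minimizing $(\nu_H\cdot H,\nu_H\cdot f(H))$ in a fixed total order. The minimum depends only on the isomorphism class of $H$.

Apply Lemma 1 with $\eta=\delta/M$ to $h(H)_u=(f(H)_u,\nu_H(u))$. A successful pass, with $H=\rho\cdot G$, has labelling $\rho^{-1}\cdot f(H)$ and ranking $\nu_H\rho$. Its ballot is therefore this minimum. With probability at least $1-\delta$, all passes succeed and agree, and the output is at distance 0 from $f(G)$. □

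### A.5 Theorem 3

*Proof.* We treat the three implications in turn.

**Small circuits for GI give small models.** Generators of the automorphism group can be computed in polynomial time with a GI oracle (Mathon, 1979). They determine the orbits, and hence $f_{\mathrm{split}}$. Now apply Theorem 1(2).

**Separating orbits of size two gives small circuits for GI.** We hide the input by a random relabelling, as in the non-isomorphism protocol of Goldreich et al. (1991). Let $G,H$ be undirected graphs on $m$ nodes, all labelled 0. Form $\hat G$ and $\hat H$ by adding to each an apex labelled 1 and adjacent to all its nodes.

Put $N=\lceil(2m+2)^{c/(1-c)}\rceil$. Let $Z$ be the disjoint union of two copies of $\hat G$, with apexes $u,v$, and $2N-2$ copies of $\hat H$. It has $n=2N(m+1)$ nodes, and $n^{-c}\ge1/N$. Apply the assumed circuit $C$ to a uniformly random relabelling of $Z$, and let $y=\sigma^{-1}\cdot C(\sigma\cdot Z)$.

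*Case 1: $G\not\cong H$.* Then $\{u,v\}$ is an orbit of $Z$, so $\Pr[y_u\ne y_v]\ge\frac12+\frac1N$.

*Case 2: $G\cong H$.* Then $\mathrm{Aut}(Z)$ induces every permutation of the $2N$ apexes. The law of $y$ is invariant under $\mathrm{Aut}(Z)$, because $\sigma\alpha$ is uniform for every automorphism $\alpha$. All pairs of apexes are therefore separated with the same probability. Any assignment of bits separates at most $N^2$ of these pairs, so
$$\Pr[y_u\ne y_v]\le N^2\Big/\binom{2N}2=\frac12+\frac1{4N-2}\le\frac12+\frac1{2N}.$$

By Hoeffding's inequality, $O(N^2m^2)$ repetitions distinguish the two cases with error probability below $2^{-2m^2}$. There are at most $2^{2m^2}$ pairs $(G,H)$, so one fixed choice of the permutations and random bits works for all of them. This gives polynomial-size circuits for GI.

**A deterministic construction puts GI in coNP.** Let $T$ be the mean output, as in Lemma 5. A certificate for $G\not\cong H$ is a table with one answer for each distinct oracle query made by $A$ on the inputs $G$ and $H$. It has polynomial size. The verifier runs $A$ on both graphs using the table, and accepts if the two values of $T$ differ by more than $1/2$.

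If $G\not\cong H$, take the answers from an oracle for which $A$ computes the indicator of the class of $G$. The two values then differ by at least $1-2\epsilon>1/2$. If $G\cong H$, every table extends to a node-labelling function $h$, and $A^h$ is $(\epsilon,0)$-orbit-equivariant. The values then differ by at most $2\epsilon<1/2$, so no certificate is accepted. □
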